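# Global curvature approximates the local curvature of every well-separated tanh network, at any width

Claude

*Autonomous unpublished manuscript*

## Abstract

The global curvature of a neural network is an average over an ensemble of models, and symmetry reduces it to a small number of factors. It has been unclear whether this average describes any individual model. We settle this question, up to constant factors, for tanh Multi-Layer Perceptrons (MLPs) of any depth, with Gaussian inputs, no biases and weight matrices of bounded spectral norm. The local Gauss–Newton matrix is spectrally equivalent to the global one if and only if no hidden neuron is nearly disconnected or nearly a signed copy of another. The result is deterministic, so it applies to trained networks, and its constants depend neither on the widths nor on the conditioning of the data. We also prove that the square root of the gradient covariance over random initializations is equivalent to the same matrix, and that logarithmically many gradients suffice to estimate it. This one preconditioner gives linear convergence near every well-separated teacher, at a rate independent of width and conditioning.

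## 1. Introduction

Second-order optimizers replace the curvature of the loss by a matrix that is cheap to store and invert. The usual block-diagonal and Kronecker-factored choices (Martens & Grosse, 2015) are best understood for models that are linear in the input or in the parameters (Bernacchia et al., 2018; Karakida & Osawa, 2020).

Bernacchia (2025) proposed to average the curvature over an ensemble of networks. This *global* curvature commutes with the symmetries of the architecture, which determine it up to a few factors. For a deep tanh MLP, each intermediate weight matrix contributes a single scalar. The resulting optimizer assumes that so coarse an object still captures the *local* curvature of the model being trained. That work leaves the validity of this assumption open.

The assumption is strong. With isotropic inputs, it requires that no direction in parameter space be much flatter than a typical one, however large the network. This fails for linear and ReLU networks, whose continuous symmetries produce flat directions. The symmetries of tanh networks are discrete, but many neurons could still combine to cancel each other approximately. We prove that every such cancellation is explained by one neuron or one pair of neurons.

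Our results are as follows.

- We characterize the networks whose local curvature is equivalent to the global one (Theorem 3.1 and Corollary 3.2). The criterion is read directly from the weights, which may be dense or sparse, random or trained.
- We prove that the square root of the gradient covariance at initialization is equivalent to the local curvature of all these networks (Theorem 3.3). Among exponents in $[0,1]$, only $1/2$ removes the conditioning of the data.
- We deduce local linear convergence, independent of width and conditioning, for every teacher satisfying the criterion (Theorem 3.4).

Appendix A discusses earlier work.

## 2. Background

Section 2.1 defines the model and its curvature matrices. Section 2.2 recalls the symmetries and introduces the margin that appears in our criterion.

### 2.1. Local and global curvature

We consider an MLP with $L\ge2$ layers, widths $d_0,\dots,d_L$ and activation $\sigma=\tanh$:
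$$z_1=W_1x,\qquad h_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=W_{\ell+1}h_\ell,\qquad f_\theta(x)=W_Lh_{L-1}.$$
The parameters are $\theta=\mathrm{Vec}(W_1,\dots,W_L)$, and the input is $x\sim\mathcal N(0,C)$ with $C\succ0$. The loss and the local Gauss–Newton (Fisher) matrix are
$$\mathcal L(\theta)=\tfrac12\,\mathbb E_x|f_\theta(x)-y(x)|^2,\qquad F(\theta)=\mathbb E_x\Big(\frac{\partial f_\theta}{\partial\theta}\Big)^T\frac{\partial f_\theta}{\partial\theta}.$$
A distribution on $\theta$ defines two global matrices, $\bar F=\mathbb E_\theta F(\theta)$ and $\Sigma=\mathrm{Cov}_\theta\nabla\mathcal L(\theta)$. We compare all of these with
$$P=\mathrm{diag}(C\otimes I,\,I,\dots,I).$$

We measure the weights by $\|\theta\|_{\rm op}=\max(\|W_1C^{1/2}\|,\|W_2\|,\dots,\|W_L\|)$. For numbers or symmetric matrices, $X\lesssim Y$ means $X\preceq c_1Y$, where $c_1$ depends only on $L$ and on a bound $K\ge1$ given in each statement. We write $X\asymp Y$ when both directions hold.

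### 2.2. Symmetries and the margin

The network is invariant under the group $\mathbb G_b$ of signed permutations of each hidden layer. For an invariant ensemble, Theorem 3.1 of Bernacchia (2025) states that the mean gradient vanishes and that the diagonal blocks of $\Sigma$ are
$$\Phi_1\otimes I,\quad \phi_2I,\ \dots,\ \phi_{L-1}I,\quad I\otimes\Phi_L.\tag{1}$$
The other blocks vanish when $L\ge3$. The same structure holds for $\bar F$.

For a hidden neuron $u$, let $w_u$ be its row of incoming weights, taken from $W_1C^{1/2}$ in the first layer. Let $b_u$ be its column of outgoing weights. The *margin* is
$$\delta(\theta)=\min\big\{|w_u|,\ |b_u|,\ |w_u-w_v|,\ |w_u+w_v|\big\},$$
over all hidden neurons $u$ and all pairs $u\ne v$ in the same layer. If the margin is zero, a neuron can be removed without changing the output. Two of our results also use random initialization.

**Assumption 2.1.** All widths lie in $[n/K,Kn]$, and $n$ is large enough in terms of $L$ and $K$. The initial entries of $W_\ell$ are independent $\mathcal N(0,v_\ell/n)$, with $v_\ell\in[1/K,K]$. Moreover $C\preceq I$, $\operatorname{tr}C\ge n/K$, and $y$ is $K$-Lipschitz.

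The smallest eigenvalue of $C$ is unrestricted.

## 3. Results

### 3.1. The local curvature of an arbitrary network

**Theorem 3.1.** *For every $L$ and $K$ there is a nondecreasing function $\psi$, positive on $(0,\infty)$, with the following property. For all widths, all $C\succ0$ and all $\theta$ with $\|\theta\|_{\rm op}\le K$,*
$$\psi(\delta(\theta))\ \le\ \lambda_{\min}\big(P^{-1}F(\theta)\big)\ \lesssim\ \delta(\theta)^2,\qquad \lambda_{\max}\big(P^{-1}F(\theta)\big)\lesssim1.$$

The proof is in Appendix C. A sequence of counterexamples, seen from a suitable neuron, converges to an infinite network with Gaussian inputs. We show that this limit has complex poles that no combination of other neurons can cancel, even though infinitely many neurons are present.

**Corollary 3.2.** *Take any ensemble supported on $\|\theta\|_{\rm op}\le K$ whose margin is at least $1/K$ with probability at least $1/2$. Then*
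$$F(\theta)\asymp\bar F\asymp P$$
*for every $\theta$ with $\|\theta\|_{\rm op}\le K$ and $\delta(\theta)\ge1/K$. At these points the block-diagonal and KFAC approximations are also $\asymp F(\theta)$. Conversely, $\lambda_{\min}(\bar F^{-1}F(\theta))\lesssim\delta(\theta)^2$ whenever $\|\theta\|_{\rm op}\le K$.*

The network $\theta$ need not belong to the ensemble. It may come from any optimizer, after any number of steps.

### 3.2. The square root of the gradient covariance

The preconditioner of Bernacchia (2025) is $\Sigma^{-1/2}$, which requires only full-batch gradients.

**Theorem 3.3.** *Under Assumption 2.1, the gradient covariance at initialization satisfies $n\Sigma\asymp P^2$. Hence*
$$\sqrt n\,\Sigma^{1/2}\asymp F(\theta)$$
*for every $\theta$ with $\|\theta\|_{\rm op}\le K$ and $\delta(\theta)\ge1/K$. With probability at least $1-1/n$, the same holds for the estimate of $\Sigma$ that averages $\nabla\mathcal L\nabla\mathcal L^T$ over $\mathbb G_b$ and over $O(\log n)$ independent initializations.*

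The proof is in Appendix E. For $0\le\gamma\le1$, operator monotonicity gives $(n\Sigma)^\gamma\asymp P^{2\gamma}$. Preconditioning by $\Sigma^{-\gamma}$ therefore leaves a condition number $\asymp\lambda_{\min}(C)^{-|2\gamma-1|}$, which singles out the square root.

### 3.3. Second-order optimization

**Theorem 3.4.** *Let $y=f_{\theta^*}$, where $\|\theta^*\|_{\rm op}\le K$ and $\delta(\theta^*)\ge1/K$. Let $H\asymp P$, for example $H=\sqrt n\,\Sigma^{1/2}$ from Theorem 3.3. There are $\rho,\alpha,c>0$, depending only on $L$ and $K$, such that*
$$\nabla^2\mathcal L(\theta)\asymp H\quad\text{whenever}\quad\|\theta-\theta^*\|_{\rm op}\le2\rho.$$
*Suppose $\|\theta_0-\theta^*\|_{\rm op}\le\rho$. Iterate $\theta\mapsto\theta-\alpha H^{-1}\nabla\mathcal L(\theta)$, followed by projection in the $H$-norm onto $\{\|\theta-\theta_0\|_{\rm op}\le\rho\}$. Then*
$$\|\theta_t-\theta^*\|_H\le(1-c)^t\,\|\theta_0-\theta^*\|_H.$$

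Finally, symmetry protects the margin early in training, as long as no entire layer shrinks to zero.

**Proposition 3.5.** *Under Assumption 2.1, train by $\theta\mapsto\theta-M_t\nabla\mathcal L(\theta)$, where the deterministic matrices $0\preceq M_t\preceq KP^{-1}$ commute with $\mathbb G_b$. Clip singular values to enforce $\|\theta\|_{\rm op}\le K$, initially and after each step. There is $c>0$ such that, with probability at least $1-1/n$, for all $t\le c\log n$,*
$$\delta(\theta_t)^2\ge\min_\ell\frac{\mathbb E\|W_{\ell,t}\|_F^2}{Kn}-4n^{-1/4}.$$
*Here $W_1$ stands for $W_1C^{1/2}$.*

Both statements are proved in Appendix D.

## 4. Discussion

For tanh networks of bounded norm, one position-independent matrix describes the local curvature everywhere except near networks with a removable neuron. Away from those networks, all local information, including the blocks between layers, improves the condition number by at most a constant factor.

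The results have several limits. The function $\psi$ comes from a compactness argument and is not explicit. Bounded norms imply $d_\ell\,\delta^2\le K^2\min(d_{\ell-1},d_{\ell+1})$, so a constant margin excludes hidden layers much wider than their neighbours. Theorem 3.3 concerns the covariance at initialization, and Theorem 3.4 is local. We do not treat biases, non-Gaussian inputs or finite samples.

## A. Related work

Artemev et al. (2026) extend global curvature to averages over the orbit of one model. They relate $\Sigma^{1/2}$ to the Hessian by a Taylor expansion, whose error bound grows with the size of the orbit, and test the approximation numerically. Deng et al. (2026) compute gradient second moments at initialization in model problems. Theorem 3.3 gives a two-sided spectral bound for deep nonlinear networks.

The degeneracies in our margin go back to Sussmann (1992). Fukumizu (1996) showed that they characterize singular Fisher matrices with one hidden layer. Fefferman (1994) and Vlačić & Bölcskei (2021) proved identifiability of deep tanh networks. The closest result is that of Grohs & Trödler (2026), on full rank and Lipschitz stability over compact sets of regular parameters of a given architecture. Theorem 3.1 is uniform over all architectures of a given depth, which compactness in a fixed dimension cannot provide.

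We take from Fefferman the idea of following poles through the layers. The additional difficulty here is that the limit has infinitely many neurons, together with weights that vanish individually but not collectively. Separating these two parts is in the spirit of concentration-compactness arguments.

For random weights, Pennington & Worah (2018) computed the limiting Fisher spectrum with one hidden layer. Amari et al. (2019) obtained entrywise approximations at any depth, and observed that these control neither quadratic forms nor inverses. Zhong et al. (2017) proved local strong convexity with one hidden layer. Zhang et al. (2025) proved condition-free convergence of a KFAC variant for linear representation learning.

## B. Preliminaries

Write $x=C^{1/2}g$ with $g$ standard Gaussian, and absorb $C^{1/2}$ into $W_1$. Then $P=I$. Applied to a function of the input, $\nabla$ denotes differentiation in $g$, and $\|\cdot\|_p$ is the $L^p$ norm in $g$. Implicit constants may depend on $p$ and on the order of a derivative.

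We use five standard facts.

- **(G1)** For $2\le p<\infty$, $\|\phi-\mathbb E\phi\|_p\lesssim\|\,|\nabla\phi|\,\|_p$ (Pisier, 1986).
- **(G2)** $\mathbb E[\phi^2\log_+(\phi^2/\mathbb E\phi^2)]\le2\mathbb E|\nabla\phi|^2+\mathbb E\phi^2$ (Gross, 1975).
- **(G3)** The total variation distance from $\phi(g)$ to a Gaussian with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla\phi|^4\,\mathbb E\|\nabla^2\phi\|^4)^{1/4}/\operatorname{Var}\phi$ (Chatterjee, 2009).
- **(G4)** For a Gaussian measure, enlarging a set of measure $\Phi(a)$ by a Cameron–Martin ball of radius $r$ gives measure at least $\Phi(a+r)$ (Borell, 1975). Here $\Phi$ is the normal distribution function.
- **(G5)** For $M>k$, $\mathbb E\|\nabla^k\phi\|_F^2\le M^k\,\mathbb E|\phi|^2+\mathbb E\|\nabla^{k+1}\phi\|_F^2/(M-k)$. This follows by splitting the Hermite expansion at degree $M$.

Stack all hidden neurons, so that
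$$z=Ug+Wh,\qquad h=\sigma(z),\qquad f=Vh,$$
with $W$ strictly block lower triangular. Let $D=\mathrm{diag}\,\sigma'(z)$ and
$$Q=(I-WD)^{-1},\qquad J=\nabla z=QU,\qquad T=QW,\qquad B=V(I+DT).$$
These matrices have norm $\lesssim1$. We have $Q=I+TD$ and $(I-DW)^{-1}=I+DT$. Also $T_{vw}=0$ unless $v$ lies in a later layer than $w$.

A dot denotes the derivative along a parameter direction $A=(A_U,A_W,A_V)$, whose layer blocks are $A_\ell$. With $\circ$ the entrywise product,
$$\dot z=Q(A_Ug+A_Wh),\qquad \nabla\dot z=T\,\mathrm{diag}(\sigma''\circ\dot z)J+Q(A_U+A_WDJ).\tag{2}$$
Since $h$ is odd and Lipschitz, (G1) gives $\mathbb Ehh^T\lesssim I$. Therefore
$$\mathbb E|\dot z|^2+\mathbb E|\dot f|^2\lesssim\|A\|_F^2.\tag{3}$$

**Lemma B.1.** *View $\nabla^kh$ as a matrix with one row per neuron. For $k\ge1$, at every real input, $\|\nabla^kh\|\lesssim1$ and $\|\nabla^k\dot z\|_F+\|\nabla^k\dot h\|_F\lesssim\|A\|_F+|\dot z|$.*

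*Proof.* The row-wise tensor product satisfies $(X\odot Y)(X\odot Y)^T=XX^T\circ YY^T$. Hence
$$\|X\odot Y\|\le\|X\|\|Y\|,\qquad\|X\odot Y\|_F\le\|X\|_F\|Y\|.\tag{4}$$
By the chain rule, $\nabla^kh_\ell$ is a finite sum of row-wise products of derivatives of $z_\ell$, each multiplied by some $\mathrm{diag}\,\sigma^{(j)}(z_\ell)$. Induct over layers. After differentiating along $A$, use the Frobenius norm for the differentiated factor and operator norms for the others. ∎

## C. Proof of Theorem 3.1

Since $A^TFA=\mathbb E|\dot f|^2$, Equation (3) bounds $\lambda_{\max}$.

For $u,v$ in layer $\ell$ and a unit vector $e$, consider the directions
$$A_{\ell+1}=ee_u^T,\qquad A_{\ell+1}=e(e_u\pm e_v)^T,\qquad A_\ell=e_ue^T.$$
They give $\mathbb E|\dot f|^2\lesssim|w_u|^2$, $|w_u\pm w_v|^2$ and $|b_u|^2$, respectively. Thus $\lambda_{\min}\lesssim\delta^2$.

Call a network *admissible* if $\|\theta\|_{\rm op}\le K$ and $\delta\ge1/K$. As $K$ is arbitrary, it remains to prove $F\gtrsim I$ for admissible networks.

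### C.1. Reduction to one layer

A *read-out of order $j$* is a function $\phi=c_0\cdot g+c\cdot h$, with $c$ supported on layers $1,\dots,j$. Let $(\mathrm I_j)$ be the statement that
$$\mathbb E\phi^2\gtrsim|c_0|^2+|c|^2$$
for all such read-outs of admissible networks. Statement $(\mathrm I_0)$ is trivial.

**Proposition C.1.** *Let $1\le\ell<L$ and assume $(\mathrm I_{\ell-1})$. Take a sequence of admissible networks, with directions $A$ and matrices $A_0',A'$ of Frobenius norm at most one, where $A'$ acts on layers $1,\dots,\ell$. Set*
$$\Psi=W_{\ell+1}\dot h_\ell+A_0'g+A'h,\qquad\omega_u^2=\mathbb E\dot z_u^2+|A'e_u|^2.$$
*If $\mathbb E|\Psi|^2\to0$, then $\sum_{u\in\text{layer }\ell}\omega_u^2\to0$.*

This implies the theorem. With $A=0$, it shows that the last coefficients of a vanishing sequence of read-outs tend to zero. So $(\mathrm I_{\ell-1})$ implies $(\mathrm I_\ell)$, and the proposition holds for every $\ell$.

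Now suppose $\|A\|_F=1$ and $\mathbb E|\dot f|^2\to0$. Apply the proposition successively to $\Psi=\dot f,\dot z_{L-1},\dots,\dot z_2$. We find that $A_L,\dots,A_2$ and $\dot z_1=A_1g$ all tend to zero, a contradiction.

To prove the proposition, suppose that $\sum_u\omega_u^2$ stays bounded below. We consider only neurons in layers $1,\dots,\ell$, and we suppress the index of the sequence.

### C.2. Choosing a neuron and a line

Equip read-outs of order $\ell-1$ with $\langle\phi,\phi'\rangle=\mathbb E\nabla\phi\cdot\nabla\phi'$. By $(\mathrm I_{\ell-1})$ and (G1), this norm is equivalent to the norm of the coefficients.

For a neuron $w$ in layer $j\ge2$, let $\phi_w$ be $z_w$ minus its orthogonal projection onto read-outs of order $j-2$. In layer one, let $\phi_w=z_w$. Put $\xi_w(g)=\nabla\phi_w(g)$. The matrix with columns $\xi_w(g)$ is a composition of bounded linear maps, so it has norm $\lesssim1$.

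The poles of $\sigma$ form the set $\mathcal P=i\pi(\mathbb Z+\frac12)$. For complex $t$ and $j\le\ell$, let $\Delta_j$ and $\dot\Delta_j$ be the increments of $z_j$ and $\dot z_j$ from $g$ to $g+t\xi_w$. Let $\dot\Delta_{\ell+1}$ be the increment of $\Psi$. Define
$$R_j=1+|t|+\max_{v\text{ in layers}<j}\operatorname{dist}\big(z_v(g+t\xi_w),\mathcal P\big)^{-1},$$
$$M_w(g)=\max_{j\le\ell+1}\ \sup_{t:\,R_j<\infty}R_j^{-N}\Big(|\dot\Delta_j|^2+\sum_{v\in\text{layer }j}|\Delta_v|^2\big(\dot z_v(g)^2+|A'e_v|^2\big)\Big).$$
The sum is omitted for $j=\ell+1$.

**Lemma C.2.** *For a large enough constant $N$, $\sum_wM_w\lesssim1+|\dot z|^2$.*

*Proof.* Fix $j$ and $R$, and choose for each $w$ a point $t_w$ with $R_j\le R$. Collect the increments into matrices with one column per $w$.

In a layer $i<j$, the increment of $h_i$ is $D\Delta_i+q$, where $|q_v|\lesssim R|\Delta_v|^2$. The squared moduli of the entries of $\Delta_i$ have row and column sums at most $\|\Delta_i\|^2$. Schur's test gives $\|q\|\lesssim R\|\Delta_i\|^2$. By induction, the increment matrices of $z_1,\dots,z_j$ and $h_1,\dots,h_{j-1}$ have operator norm polynomial in $R$.

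The increment of $\dot h_i$ is
$$\sigma'(z+\Delta)\circ\dot\Delta_i+\big(\sigma'(z+\Delta)-\sigma'(z)\big)\circ\dot z_i(g).$$
The two multipliers are $O(R^2)$ and $O(R^2|\Delta_v|)$. Now use $\dot z_{i+1}=A_{i+1}h_i+W_{i+1}\dot h_i$ and the definition of $\Psi$. A second induction bounds the sum over $w$ of the bracket in $M_w$ by $O(R^{N_0})(1+|\dot z|^2)$, for a constant $N_0$. Take $N>N_0$, and group the near-maximizers by dyadic values of $R_j$. ∎

By (4), Lemma B.1 and (G5), for every $k\ge1$ the sum $\sum_w\mathbb E|\nabla^k\Psi\,\xi_w^{\otimes k}|^2$ is bounded and tends to zero. Choose constants $\eta_k>0$ decreasing so fast that
$$s_w=\sum_{k\ge1}\eta_k\,\mathbb E|\nabla^k\Psi\,\xi_w^{\otimes k}|^2\qquad\text{satisfies}\qquad s=\sum_ws_w\to0.$$

The nonnegative matrix $\kappa=\sum_{j\ge0}(W\circ W)^j$ has bounded column sums. So the quantities
$$\mathbb E|\nabla\dot z_u|^2+\sum_w\kappa_{uw}\,(\mathbb EM_w+s_w/s),$$
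with $0/0=0$, have a bounded sum over $u$. We can therefore choose $u$ in layer $\ell$ for which this quantity is $O(\omega^2)$, where $\omega=\omega_u>0$.

We now take limits along a free ultrafilter. A *neuron* will mean a sequence of neurons, two sequences being identified if they agree on a set of the ultrafilter.

Starting at $u$, move backwards along weights with nonzero limit for as long as possible. This path ends at a neuron $u_*$ in some layer $j_*$. Either $j_*=1$, or the incoming row of $u_*$ tends to zero in the maximum norm. Since $\lim\kappa_{uu_*}>0$,
$$\mathbb E|\nabla\dot z_u|^2+\mathbb EM_{u_*}=O(\omega^2),\qquad s_{u_*}=o(\omega^2).\tag{5}$$
From now on, all increments are taken along $\xi=\xi_{u_*}$.

### C.3. The limit network

Bounded sequences of read-outs of order $\ell-1$, modulo those tending to zero, form a Hilbert space. For a read-out with coefficients $(c_0,c)$, put $\beta=(I+DT)^Tc$. Differentiation gives
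$$\nabla^2\phi=J^T\mathrm{diag}(\sigma''\circ\beta)J,\qquad\nabla\beta=T^T\mathrm{diag}(\sigma''\circ\beta)J.\tag{6}$$
Call the read-out *flat* if $|\mathbb E\beta|_\infty\to0$. Flat read-outs form a closed subspace.

**Lemma C.3.**

1. *Flat read-outs are asymptotically jointly Gaussian. If $\phi,\phi'$ are flat and $t$ is real, then in probability*
$$\nabla\phi\cdot\nabla\phi'\to\langle\phi,\phi'\rangle,\qquad\phi(g+t\nabla\phi')-\phi(g)\to t\langle\phi,\phi'\rangle.$$
2. *Every read-out decomposes, by bounded linear maps, as a flat read-out plus $\sum_w\tau_wh_w$ with $\sum_w\tau_w^2<\infty$. Neither part has higher order than the original. In its last layer, $\tau_w=\lim c_w$.*
3. *The read-out $\phi_{u_*}$ is flat.*

*Proof.* (1) By (6), $|\nabla\beta_w|^2\lesssim\sum_vT_{vw}^2\beta_v^2$. The matrix $T\circ T$ has bounded norm, so (G1) gives
$$\sum_{w\in\text{layer }j}\mathbb E\beta_w^4\lesssim\sum_w(\mathbb E\beta_w)^4+\sum_{v\text{ in layers}>j}\mathbb E\beta_v^4.$$
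Backward induction yields $\mathbb E|\beta|_\infty^4\to0$, hence $\mathbb E\|\nabla^2\phi\|^4\to0$. Gaussianity follows from (G3), applied to linear combinations. The first limit follows from (G1).

For the second limit, the remainder after the linear term is exactly $\beta\cdot q$. Here $q=\sigma(z+\Delta)-\sigma(z)-D\Delta$, and $\Delta$ is the increment of $z$. Since $|q|_1\lesssim|\Delta|^2=O(t^2)$, this remainder vanishes.

(2) The coordinate vectors $e_w$ are orthonormal in the limit space of coefficients. Let $\Pi$ project onto their closed span. A bounded sequence tends to zero in the maximum norm exactly when $\Pi$ annihilates it.

The bounded operator $E=\mathbb E(I+DT)^T$ is block triangular with identity diagonal. So $\Pi E\Pi$ has a bounded triangular inverse on the range of $\Pi$. Take $\tau=(\Pi E\Pi)^{-1}\Pi Ec$. Then $\Pi E(c-\tau)=0$, as required. In particular,
$$z_w=\varepsilon_w+\sum_v\tau_{wv}h_v,\tag{7}$$
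where $\varepsilon_w$ is flat and $\tau$ is a bounded, strictly triangular operator on $\ell^2$.

(3) This is clear if $j_*=1$. Otherwise, let $\phi$ be $\varepsilon_{u_*}$ minus its projection onto the *flat* read-outs of order $j_*-2$. Then $\phi$ is flat.

We claim that $\nabla z_w\cdot\nabla\phi\to0$ in probability for every $w$ in a layer before $j_*$. Use (7) and induct over layers. The flat term vanishes by part (1). Any finite part of the sum vanishes by induction, and its tail is small by Cauchy–Schwarz.

Thus $\langle h_w,\phi\rangle=0$ for these $w$. By part (2), $\phi$ is orthogonal to all read-outs of order $j_*-2$. By the choice of $u_*$, the difference $z_{u_*}-\phi$ has order $j_*-2$. Hence $\phi=\phi_{u_*}$. ∎

Set $\nu_w=\langle\varepsilon_w,\phi_{u_*}\rangle$. Then $\nu\in\ell^2$, and $\nu$ vanishes before layer $j_*$. Moreover $\nu_{u_*}=\langle\phi_{u_*},\phi_{u_*}\rangle>0$, because $|w_{u_*}|\ge1/K$.

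For real $t$, $\sum_w\mathbb E\Delta_w(t)^2\lesssim t^2$. So only countably many neurons have $\lim\mathbb E\Delta_w(t)^2>0$ for some rational $t$. Let $S$ be a countable set that contains them and $u$, and that contains $v$ whenever $w\in S$ and $\tau_{wv}\ne0$.

By Lemma C.3, $(\varepsilon_w)_{w\in S}$ converges in law to a centered Gaussian sequence $\varepsilon$ with bounded covariance. Its Cameron–Martin space $\mathfrak H$ therefore embeds continuously in $\ell^2(S)$. Define, layer by layer,
$$Z_w(\varepsilon)=\varepsilon_w+\sum_v\tau_{wv}\,\sigma(Z_v(\varepsilon)).$$
The bound $\mathbb Ehh^T\lesssim I$ passes to the limit. So these sums converge in $L^2$, and almost surely along fixed subsequences of partial sums. The set of convergence is invariant under real shifts $a\in\ell^2$, and $\Delta=Z(\varepsilon+a)-Z(\varepsilon)$ solves
$$\Delta=a+\tau\big(\sigma(Z+\Delta)-\sigma(Z)\big).\tag{8}$$
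This recursion also defines an $\ell^2$-valued holomorphic function of complex $a$, wherever it meets no pole.

We abbreviate $Z_w(\varepsilon+t\nu)$ by $Z_w(t)$. Equation (7), Lemma C.3 and induction over layers give the joint convergence in law
$$z_w(g+t\xi)\to Z_w(t),\qquad w\in S,\ t\in\mathbb Q.\tag{9}$$

The *cluster* of $w$ consists of the $v\in S$ in its layer such that $Z_v=\lambda_vZ_w$ almost surely, for some real $\lambda_v$.

**Lemma C.4.**

1. *Clusters are finite, and their numbers $|\lambda_v|$ are nonzero and distinct. The identities $Z_v=\lambda_vZ_w$ persist under shifts in $\mathfrak H+\mathbb C\nu$.*
2. *If $v$ is in the layer of $w$ but outside its cluster, then $\mathbb P(Z_v=\lambda Z_w)=0$ for every real $\lambda$.*
3. *As $\eta\to0$, $\sup_{v\in S}\mathbb P(|Z_v|<\eta)\to0$.*

*Proof.* (1) Read-outs have bounded fourth moments. So $(\mathrm I_{\ell-1})$ shows that the incoming rows in a cluster are proportional in the limit. By admissibility, the $|\lambda_v|$ are bounded, and separated from zero and from each other. By linearity, the $\varepsilon_v$, the $\nu_v$ and the rows of $\tau$ are proportional as well.

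(2) The function $\Theta=Z_v-\lambda Z_w$ is real analytic along every direction $a\in\mathfrak H$. On each line in direction $a$, it either vanishes identically or has countably many zeros. Apply Fubini's theorem to a countable dense set of directions, and use continuity. At almost every zero $\varepsilon$, the function then vanishes on all of $\varepsilon+\mathfrak H$. The set of such $\varepsilon$ is $\mathfrak H$-invariant, so it has measure zero or one by (G4). Measure one is excluded.

(3) It suffices to prove this uniformly for finite admissible networks. Otherwise, some sequence of neurons has $\mathbb P(|z_v|\le o(1))$ bounded below. Construct the limit network for that sequence. The argument in (2) gives $Z_v=0$ almost surely, contradicting $\mathbb Ez_v^2\gtrsim1$. ∎

### C.4. Poles that cannot be cancelled

Call $v$ *singular* at $t$ if $Z_v(t)\in\mathcal P$. Let $\Omega_0=\mathbb C$, and obtain $\Omega_j$ from $\Omega_{j-1}$ by removing the points where a neuron of layer $j$ is singular.

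The increments of layer $j$ are holomorphic and $\ell^2$-valued on $\Omega_{j-1}$. So on a compact subset, only finitely many neurons can be singular. Each is real on $\mathbb R$, and hence is not identically singular. By induction, each step removes a discrete set. Thus every $\Omega_j$ is open, connected and contains $\mathbb R$.

**Lemma C.5.** *Let $w$ be a neuron of the path from $u_*$ to $u$, lying in layer $j$. Almost surely, there is $t^*\in\mathbb C\cup\{\infty\}$ with the following properties.*

1. *$Z_w$ has a simple pole at $t^*$. If $t^*=\infty$, all earlier neurons are constant in $t$. Otherwise, near $t^*$ they stay at distance at least $c|t-t^*|$ from $\mathcal P$, for some $c>0$.*
2. *Every $w'$ in the cluster of $w$ is singular along a sequence in $\Omega_{j-1}$ tending to $t^*$, on which the only singular neurons of layer $j$ are cluster members $v$ with $|\lambda_v|\ge|\lambda_{w'}|$.*

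*Proof.* Fix $w'$. Consider the values $y_k=i\pi k/(2\lambda_{w'})$, for positive $k\equiv1\pmod{2q}$. Here $q$ is the product of the denominators of the rational ratios $\lambda_v/\lambda_{w'}$ in the cluster.

Where $Z_w=y_k$, the neuron $w'$ is singular, and no cluster member with smaller $|\lambda|$ is. We say that a neuron of layer $j$ outside the cluster *blocks* $k$ if it is singular there. We must find infinitely many unblocked $k$. We induct along the path.

*First neuron.* If $w=u_*$, earlier layers are constant and $Z_v(t)=Z_v(0)+t\nu_v$ in layer $j$. Take $t^*=\infty$. If $v$ blocks some $k$, taking real parts gives $Z_v(0)=(\nu_v/\nu_w)Z_w(0)$. This has probability zero by Lemma C.4(2).

*Producing the next pole.* Otherwise, let $p$ precede $w$ on the path, so that $\tau_{wp}\ne0$. Among the members $p'$ of its cluster with $\tau_{wp'}\ne0$, take the one with largest $|\lambda|$. Choose $t^*$ far along the sequence given for $p'$ by induction, so that $Z_p'(t^*)\ne0$.

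Each neuron $v$ of layer $j-1$ that is singular at $t^*$ belongs to this cluster. Its activation has a simple pole with residue $1/(\lambda_vZ_p'(t^*))$. Only $p'$ contributes to the residue of $Z_w$, so (1) holds. All residues in layer $j$ are real multiples of one complex number. Therefore
$$Z_v(t)=Z_v(0)+r_vZ_w(t)+Y_v(t),\tag{10}$$
where $r\in\ell^2$ is real, and $Y$ is holomorphic and $\ell^2$-valued near $t^*$.

After a small shift $a\in\mathfrak H$, the singular cluster members still have a single common pole, by Lemma C.4(1). The function $1/Z_w$ remains a local coordinate in $t$. The implicit function theorem thus gives a small closed rational disc $\mathbb D$ around $t^*$, and an integer $R$, with the following properties.

- The point $t^*$ is the only point of $\mathbb D$ outside $\Omega_{j-1}$, property (1) holds there, and (10) holds on $\mathbb D$.
- For $|a|_{\mathfrak H}<3/R$ and $|y|\ge R$, the equation $Z_w(\varepsilon+a+t\nu)=y$ has a unique solution $t_y(a)\in\mathbb D$. Earlier layers are nonsingular there, and $t_y(a)$ is analytic in $a$.

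Let $\mathcal G$ be the event that these properties hold for given $(\mathbb D,R)$. Countably many such events cover almost every $\varepsilon$, so we fix one. Blocking now refers to the point $t_{y_k}(0)$.

*One neuron blocks few values.* By (10), $Z_v(t_y)=r_vy+c+e(1/y)$, where $e$ is holomorphic and $e(0)=0$. If $r_v/\lambda_{w'}$ is irrational, equidistribution shows that $v$ blocks a set of $k$ of density zero.

If this ratio is rational, $r_vy_k+c$ takes finitely many values modulo $i\pi$. Infinitely many blocked values then force $e$ to vanish identically. Thus $Z_v=r_vZ_w+c$ throughout $\Omega_{j-1}$. The constant $c$ is real, by the values on $\mathbb R$, and purely imaginary, by blocking. Hence $Z_v(0)=r_vZ_w(0)$ with $r_v\in\lambda_{w'}\mathbb Q$, which has probability zero.

So almost surely on $\mathcal G$, each finite set of neurons blocks a set of density zero.

*The remaining neurons rarely block.* If $v$ blocks any $k$, the real part of (10) gives
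$$|Z_v(0)|\le\sup_{\mathbb D}|Y_v|.$$
Enumerate $S$. The right side tends to zero with $v$, because $Y(\mathbb D)$ is compact in $\ell^2$. By Lemma C.4(3),
$$\sup_k\mathbb P(\mathcal G,\ v\text{ blocks }k)\to0\qquad(v\to\infty).\tag{11}$$

These probabilities need not be summable, so we use isoperimetry in place of a union bound. Fix $k$ and $m$. The Fubini argument of Lemma C.4(2) applies to the analytic function $a\mapsto Z_v(\varepsilon+a+t_{y_k}(a)\nu)$. Outside a null set, if $v$ blocks $k$, this function is constant on $|a|_{\mathfrak H}<3/R$. Discard these null sets for all $v$.

Two remaining points of $\mathcal G$ at $\mathfrak H$-distance less than $3/R$ then have exactly the same blockers. Let $E_v\subset\mathcal G$ be the event that $v$ is the first blocker with index greater than $m$. The $1/R$-enlargements of these events are disjoint. By (G4),
$$\sum_{v>m}\Phi\big(\Phi^{-1}(\mathbb P(E_v))+1/R\big)\le1.$$
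Since $\Phi(x+1/R)/\Phi(x)\to\infty$ as $x\to-\infty$, Equation (11) gives
$$\sup_k\mathbb P(\mathcal G,\ \text{some }v>m\text{ blocks }k)\to0\qquad(m\to\infty).\tag{12}$$

Finally, consider the event in $\mathcal G$ that all large $k$ are blocked. On this event, for every $m$, the neurons $v>m$ block a fraction of the progression that tends to one. By Fatou's lemma, its probability is at most the supremum in (12). It is therefore zero. ∎

### C.5. End of the proof of Proposition C.1

We first control the neurons outside $S$. For real $t$,
$$\|J(g+t\xi)-J(g)\|_F\lesssim|t|,\qquad\|\nabla\xi\|_F\lesssim1.$$
The first bound holds because the derivative of $J$ in a direction $e$ is $T\,\mathrm{diag}(\sigma''\circ Je)J$. The second follows from (6). Hence $\sum_w\mathbb E|\nabla\Delta_w(t)|^2\lesssim t^2$. By (G2), for $\zeta<\eta^2$,
$$\mathbb P\Big(\max_{w:\ \mathbb E\Delta_w^2\le\zeta}|\Delta_w|>\eta\Big)\lesssim\frac{t^2}{\eta^2\log(\eta^2/\zeta)}.$$

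Let $S_m$ consist of the first $m$ neurons of $S$. For rational $t$, the definition of $S$ gives $\lim_m\lim\max_{w\notin S_m}\mathbb E\Delta_w^2=0$. Consequently,
$$\max_{w\notin S_m}|\Delta_w(t)|\to0\tag{13}$$
in probability, when we take first the limit along the networks and then $m\to\infty$.

Only countably many limits are now needed, so we pass to an ordinary subsequence. By (5) and Skorokhod's theorem, we may couple the inputs so that, almost surely:

- the limits (9) and (13) hold;
- $M_{u_*}/\omega^2$ is bounded;
- every derivative of $\Psi(g+t\xi)/\omega$ at $t=0$ tends to zero.

Fix such an outcome, on which Lemma C.5 also holds.

We induct over layers. The increments of layer $j$ are eventually bounded on compact subsets of $\Omega_{j-1}$. By Vitali's theorem, (9) extends locally uniformly to $\Omega_{j-1}$. Likewise, the increments of any sequence of neurons leaving every $S_m$ tend to zero there. So on a compact subset of $\Omega_j$, all neurons up to layer $j$ eventually stay uniformly away from $\mathcal P$. This continues the induction.

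For any sequence of unit vectors $e$, the functions $e\cdot(\Psi(g+t\xi)-\Psi(g))/\omega$ are now locally bounded on $\Omega_\ell$, by the bound on $M_{u_*}$. Their Taylor coefficients at zero vanish in the limit. They therefore tend to zero locally uniformly on $\Omega_\ell$.

Every $v$ in the cluster of $u$ is nonconstant in $t$. So $M_{u_*}$ also bounds $\dot z_v(g)/\omega$ and $A'e_v/\omega$. Any subsequence thus has a further subsequence along which the limits
$$\alpha_v(t)=\lim\frac{(e\cdot b_v)\,\dot z_v(g+t\xi)}{\omega},\qquad \gamma_v=\lim\frac{e\cdot A'e_v}{\omega}$$
exist. Each $\alpha_v$ is holomorphic on $\Omega_{\ell-1}$. By the definition of $M_{u_*}$ and Lemma C.5(1), it grows at most polynomially near $t^*$, so it is meromorphic there.

Take a point of $\Omega_{\ell-1}$ where only cluster members are singular. In the finite networks, all terms of $\Psi$ outside the cluster are eventually holomorphic on a small disc around this point. Integrate against polynomials on the boundary circle and pass to the limit. This shows that
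$$\sum_{v\in\text{cluster}}\Big(\alpha_v\,\sigma'(Z_v)+\gamma_v\,\sigma(Z_v)\Big)\tag{14}$$
has no pole at that point.

Suppose some pair $(\alpha_v,\gamma_v)$ is nonzero, and take the one with largest $|\lambda_v|$. Along the sequence of Lemma C.5(2), only its term in (14) can be singular. Eventually $Z_v'\ne0$ on that sequence, so $\sigma'(Z_v)$ has double poles and $\sigma(Z_v)$ has simple poles. Hence $\alpha_v$ vanishes at points accumulating at $t^*$. Being meromorphic at $t^*$, it vanishes identically. Then $\gamma_v=0$ as well, a contradiction.

So all the pairs vanish. Choosing $e$ along $b_u$, and then along $A'e_u$, gives
$$\dot z_u(g)/\omega\to0\ \text{ almost surely},\qquad|A'e_u|/\omega\to0.$$
By (5) and (G2), the variables $\dot z_u^2/\omega^2$ are uniformly integrable. Therefore
$$1=\frac{\mathbb E\dot z_u^2+|A'e_u|^2}{\omega^2}\to0.$$
This contradiction proves Proposition C.1, and with it Theorem 3.1. ∎

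### C.6. Proof of Corollary 3.2

Averaging Theorem 3.1 gives $\bar F\asymp P$. All the claims follow at once, except the one on KFAC.

The KFAC block of layer $\ell$ is $\mathbb E[h_{\ell-1}h_{\ell-1}^T]\otimes\mathbb E[X^TX]$, where $X=\partial f/\partial z_\ell$, $h_0=g$ and $z_L=f$. The first factor is $\asymp I$ by $(\mathrm I_{L-1})$, and $\|X\|\lesssim1$. For a unit vector $a$, sum the lower bound on $F$ over the directions $A_\ell=ae_j^T$. By Cauchy–Schwarz,
$$d_{\ell-1}\lesssim\mathbb E|h_{\ell-1}|^2|Xa|^2\lesssim d_{\ell-1}\big(\mathbb E|Xa|^2\big)^{1/2}.$$
So the second factor is also $\asymp I$. ∎

## D. Proofs of Theorem 3.4 and Proposition 3.5

A *chain* is a product $X=X_0D_1X_1\cdots D_kX_k$ of bounded length. The $X_i$ are deterministic matrices of norm $\lesssim1$, and each $D_i$ is the matrix $D$ of some network of norm $\lesssim1$. The matrices $Q,T,B$ and their transposes are finite sums of chains. All constants in the next two lemmas are polynomial in the bound on the weights.

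**Lemma D.1.** *For a chain $X$, a fixed vector $a$ and $2\le p<\infty$,*
$$\sum_v\|(Xa)_v\|_p^2\lesssim|a|^2,\qquad\sum_v\|\dot z_v\|_p^2\lesssim\|A\|_F^2,\qquad\max_v\|\dot z_v\|_p\lesssim\|A\|_{\rm op}.$$

*Proof.* Write $X=X_{<i}D_iX_{>i}$. The product rule, (G1) and Hölder's inequality give
$$\|(Xa)_v\|_p^2\lesssim\big(\mathbb E(Xa)_v\big)^2+\sum_{i,w}\|(X_{<i}e_w)_v\|_{2p}^2\,\|(X_{>i}a)_w\|_{2p}^2.$$
Sum over $v$ and induct on the length, for all $p$ at once. This proves the first claim.

Next, $\dot z$ is odd in $g$. So (2) gives
$$\|\dot z_v\|_p^2\lesssim\sum_w\|T_{vw}\|_{2p}^2\|\dot z_w\|_{2p}^2+\big\|\,|e_v^TQ(A_U,A_W)|\,\big\|_p^2.$$
By the first claim, the coefficients $\|T_{vw}\|_{2p}^2$ have bounded row and column sums. The last term is $\lesssim\|A\|_{\rm op}^2$. Applying the first claim to each column of $A$ bounds its sum over $v$ by $O(\|A\|_F^2)$. Induct over layers. ∎

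Since $f$ is odd, replacing $y$ by its odd part changes the loss by a constant. So we may assume that $r=f-y$ is odd. In this appendix and the next, $\beta=B^Tr$.

**Lemma D.2.** *Let $\eta=1$ if $y$ is $K$-Lipschitz, or let $\eta=\|\theta-\theta^*\|_{\rm op}$ if $y=f_{\theta^*}$. For every fixed $a$,*
$$\mathbb E|\nabla(a\cdot D\beta)|^2\lesssim\eta^2|a|^2,\qquad\mathbb E|\nabla(a\cdot r)|^2\lesssim\eta^2|a|^2.$$
*Moreover $\|\nabla^2\mathcal L-F\|\lesssim\eta$.*

*Proof.* We first check that every chain satisfies $\|\,|\nabla r^TXa|\,\|_p\lesssim\eta|a|$. This is immediate for a Lipschitz target. For a teacher, let $A=\theta-\theta^*$. Then $\nabla r$ is the average, along the segment between the two networks, of
$$\nabla\dot f=B\,\mathrm{diag}(\sigma''\circ\dot z)J+O(\|A\|_{\rm op}).$$
The bound follows from the first and third claims of Lemma D.1.

Now $\beta$ is odd, and
$$\nabla\beta=T^T\mathrm{diag}(\sigma''\circ\beta)J+B^T\nabla r.$$
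The induction used for $\dot z$, run backwards through the layers, gives $\max_v\|\beta_v\|_p\lesssim\eta$. Together with
$$\nabla(a\cdot D\beta)=J^T(\sigma''\circ\beta\circ Qa)+\nabla r^TBDa,\tag{15}$$
this proves the two gradient bounds.

Differentiating the network twice along any direction $A$ gives
$$A^T(\nabla^2\mathcal L-F)A=\mathbb E\Big[\sum_v\beta_v\sigma''(z_v)\dot z_v^2+2(D\beta)^TA_WD\dot z+2r^TA_VD\dot z\Big].$$
The first term is at most a constant times $\sum_v\|\beta_v\|_2\|\dot z_v\|_4^2\lesssim\eta\|A\|_F^2$. By (G1), $D\beta$ and $r$ have second-moment matrices $\lesssim\eta^2I$. Cauchy–Schwarz and (3) then give the same bound for the other two terms. ∎

*Proof of Theorem 3.4.* The margin is $2$-Lipschitz in $\|\cdot\|_{\rm op}$. For small $\rho$, Theorem 3.1 and Lemma D.2 therefore give $\nabla^2\mathcal L\asymp H$ on the ball of radius $2\rho$ around $\theta^*$.

The set onto which we project is convex, contains $\theta^*$ and lies in this ball. On it, $\nabla\mathcal L(\theta)=\tilde H(\theta-\theta^*)$, where $\tilde H\asymp H$ is an averaged Hessian. For a small constant $\alpha$, the map $I-\alpha H^{-1}\tilde H$ contracts the $H$-norm by a factor $1-c$. The projection does not increase the distance to $\theta^*$. ∎

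*Proof of Proposition 3.5.* Clipping is the Euclidean projection onto an invariant convex set. Each step is thus equivariant, and it has a bounded Lipschitz constant by Lemma D.2. For $t\le c\log n$, the network $\theta_t$ is an $n^{1/8}$-Lipschitz function of the initial weights, and its law is invariant.

The functions $w_u\cdot w_v$ and $|b_u|^2$ are Lipschitz on $\|\theta\|_{\rm op}\le K$. By Gaussian concentration, each is within $n^{-1/4}$ of its mean, except with probability $2e^{-c'n^{1/4}}$.

Sign symmetry gives $\mathbb E\,w_u\cdot w_v=0$ for $u\ne v$. Permutation symmetry shows that $\mathbb E|w_u|^2$ and $\mathbb E|b_u|^2$ are at least $\min_\ell\mathbb E\|W_{\ell,t}\|_F^2/(Kn)$. A union bound finishes the proof. ∎

## E. Proof of Theorem 3.3

We return to the original coordinates and write $G_\ell=\partial\mathcal L/\partial W_\ell$. The factors in (1) are
$$\Phi_1=\frac{\mathbb EG_1^TG_1}{d_1},\qquad\phi_\ell=\frac{\mathbb E\|G_\ell\|_F^2}{d_\ell d_{\ell-1}},\qquad\Phi_L=\frac{\mathbb EG_LG_L^T}{d_{L-1}}.$$

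**Upper bound.** We have $G_\ell=\mathbb E_x[(D\beta)_\ell h_{\ell-1}^T]$ for $1<\ell<L$, and $G_L=\mathbb E_x[rh_{L-1}^T]$. These matrices have norm $\lesssim1$, by Lemma D.2 and (G1).

Gaussian integration by parts gives $G_1=\mathbb E_x[\nabla_x(D\beta)_1]\,C$. Equation (15) also holds for derivatives in $x$. So the factor preceding $C$ has norm $\lesssim1$.

These bounds are polynomial in $R=1+\max_\ell\|W_\ell\|$. Let $\hat\Sigma(\theta)$ be the group average of $\nabla\mathcal L\nabla\mathcal L^T$. A positive semidefinite matrix with $L$ blocks is at most $L$ times its block diagonal. Therefore
$$n\,\hat\Sigma(\theta)\preceq\mathrm{poly}(R)\,P^2.\tag{16}$$
All moments of $R$ are bounded, and $\mathbb E\hat\Sigma=\Sigma$. Hence $n\Sigma\lesssim P^2$.

**Lower bound on the diagonal blocks.** Fix $x$, and set $q_0=|x|^2/n$ and $q_\ell=|h_\ell|^2/n$. In distribution,
$$q_\ell=\chi_\ell(q_{\ell-1}),\qquad\chi_\ell(q)=\frac1n\sum_{i=1}^{d_\ell}\sigma\big(\zeta_{\ell i}\sqrt{v_\ell q}\big)^2,$$
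with independent standard Gaussians $\zeta_{\ell i}$.

Each $\chi_\ell$ is increasing and at most $K$. With probability tending to one, a fixed fraction of the $\zeta_{\ell i}$ lie in $[1/2,1]$. On that event, $\chi_\ell$ and $\chi_\ell'$ are $\gtrsim1$ on any fixed compact subinterval of $(0,\infty)$. The event $\mathcal T=\{1/(2K)\le q_0\le2K\}$ also has probability tending to one.

The mean output over initializations is zero, so
$$\mathbb E\mathcal L=\mathrm{const}+\tfrac12v_Ld_L\,\mathbb Eq_{L-1}.$$

For $1<\ell<L$, scaling $W_\ell$ by $s$ replaces $q_{\ell-1}$ by $s^2q_{\ell-1}$. Differentiating at $s=1$ gives $\mathbb E\langle W_\ell,G_\ell\rangle\gtrsim n$. By Cauchy–Schwarz, $\mathbb E\|G_\ell\|_F^2\gtrsim n$.

For the first layer, replace $W_1$ by $W_1(I+sX)$ for an arbitrary matrix $X$, and differentiate at $s=0$. This gives
$$\Gamma:=\mathbb E\,W_1^TG_1=\mathbb E_x[m(|x|)\,xx^T],$$
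where $m\ge0$, and $m\gtrsim1$ on $\mathcal T$. By sign symmetry, $\Gamma$ is diagonal in an eigenbasis of $C$. In that basis, $\Gamma_{jj}\gtrsim\mathbb E[x_j^2\mathbf 1_{\mathcal T}]\gtrsim C_{jj}$. Cauchy–Schwarz, applied to $\mathbb E(W_1\Gamma a)\cdot(G_1a)=|\Gamma a|^2$, yields
$$\mathbb E|G_1a|^2\gtrsim|\Gamma a|^2\gtrsim|Ca|^2.$$

For the last layer, $\mathbb E\,G_LW_L^T=v_L\,\mathbb Eq_{L-1}\,I\gtrsim I$. The same argument gives $\mathbb EG_LG_L^T\gtrsim I$.

When $L\ge3$, the matrix $\Sigma$ is block diagonal, so we have proved $n\Sigma\gtrsim P^2$.

**Two layers.** Condition on $W_1$, and let $S=\mathbb E_xh_1h_1^T$. The derivative $A\cdot\nabla\mathcal L$ is a polynomial of degree at most two in $W_2$. Its quadratic part is $\frac12\operatorname{tr}(W_2\dot SW_2^T)$. Orthogonality of Hermite polynomials gives
$$n\,A^T\Sigma A\gtrsim\mathbb E\|\dot S\|_F^2.$$

Let $w_i$ and $a_i$ now denote the rows of $W_1$ and $A_1$. For $i\ne j$, oddness of $\sigma$ gives
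$$\mathbb E\nabla_{w_j}\dot S_{ij}=\mathbb E_x\big[\big(\mathbb E_w\sigma'(w\cdot x)\big)^2xx^T\big]\,a_i.$$
As for $\Gamma$, this vector has norm $\gtrsim|Ca_i|$. Projecting $\dot S_{ij}$ onto linear functions of $w_j$ yields $\mathbb E\dot S_{ij}^2\gtrsim|Ca_i|^2/n$. Summing over $i\ne j$,
$$n\,A^T\Sigma A\gtrsim\|A_1C\|_F^2.$$
The triangle inequality for the $\Sigma$-norm and the bounds on the diagonal blocks then give
$$\|A_2\|_F^2\lesssim n\,A^T\Sigma A+\|A_1C\|_F^2\lesssim n\,A^T\Sigma A.$$

Thus $n\Sigma\asymp P^2$ for every $L\ge2$. Operator monotonicity of the square root and Theorem 3.1 give $\sqrt n\,\Sigma^{1/2}\asymp F(\theta)$.

**Estimation.** For a large constant $R_0$, we have $\mathbb P(R>R_0)\le e^{-cn}$. By (16), the matrices
$$nP^{-1}\hat\Sigma(\theta)P^{-1}\mathbf 1_{R\le R_0}$$
have norm $\lesssim1$ and mean $\gtrsim I$.

We use the matrix Chernoff inequality (Tropp, 2012). Suppose independent positive semidefinite $p\times p$ matrices have norm at most $b$, and their means sum to at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $pe^{-\mu/(8b)}$.

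Here $p\lesssim n^2$. So $O(\log n)$ samples give an average $\asymp I$, and none of them is truncated, with probability at least $1-1/n$. ∎
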